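\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The length of structured formulas for the inverse of the Bernstein--Vandermonde matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Allen and Kirby expressed the inverse of the $N\times N$ Bernstein--Vandermonde matrix through six Hankel, Toeplitz, and diagonal matrices and one further factor, a scaled transpose of the matrix itself. We determine, up to a constant factor, how many structured matrices are needed if this last factor is to be removed. We allow arbitrary sums and products of complex Hankel, Toeplitz, and diagonal matrices with at most $4N$ rows and columns. For any nodes, $2\log_2N+4$ of them suffice. For the Gauss--Legendre, Gauss--Radau, and Gauss--Lobatto nodes and all large $N$, at least $\frac17\log_2N$ are necessary, although a bounded number suffice for Chebyshev nodes. The proof rests on an unconditional result about the Galois groups of Jacobi polynomials with nonnegative integer parameters. We also consider inversion to a small relative accuracy $\varepsilon\geq e^{-N}$ in the norm induced by the mass matrix. For Chebyshev nodes perturbed at random by up to a sixteenth of their angular spacing, the least number of structured matrices is of order $\log\log(1/\varepsilon)$ with probability at least $1-e^{-N}$.
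\end{abstract}

\section{Introduction}

Given $N=n+1\geq2$ distinct nodes $\bfx_0,\dots,\bfx_n$ in $[0,1]$ and a vector $\bfb$ of data, the Bernstein coefficients $\bfc$ of the interpolating polynomial solve $V^n(\bfx)\bfc=\bfb$, where
\begin{equation}
V^n_{ij}(\bfx)=\binom nj\bfx_i^j(1-\bfx_i)^{n-j}.
\end{equation}
Marco and Mart\'inez \cite{marco} and Ainsworth and S\'anchez \cite{sanchez} solve this system in $\cO(N^2)$ operations. Allen and Kirby \cite[Theorem 2.8]{allenkirby} used B\'ezout matrices to derive the factorization
\begin{equation}
\label{eq:AK}
\left(V^n(\bfx)\right)^{-1}=\Delta^{-1}\left[\widetilde HT-H\widetilde T\right]\widetilde V^TD^{-1},
\end{equation}
in which $H,\widetilde H$ are Hankel, $T,\widetilde T$ are Toeplitz, $D$ is diagonal, $\Delta=\diag\left(\binom nj\right)_{j=0}^n$, and $\widetilde V=V^n(\bfx)\Delta^{-1}$. Six of the seven factors can be applied in $\cO(N\log N)$ operations by scalings and FFTs. As they point out, the factor $\widetilde V^T$ keeps the cost of their method quadratic. Their earlier formula for the inverse of the Bernstein mass matrix \cite{mass} has no such factor, and so one may ask whether a bounded number of Hankel, Toeplitz, and diagonal matrices can express $(V^n(\bfx))^{-1}$ as well.

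In this paper, we show that this is impossible for the Gauss nodes used in high-order finite elements, when the factors have dimensions at most $4N$. For these nodes and large $N$, the least number of factors lies between $\frac17\log_2N$ and $2\log_2N+4$ (Theorems~\ref{thm:upper} and~\ref{thm:exact}). The entries of the factors may be any complex numbers, and the cost of finding them is not counted. The lower bound comes from a more general one. Suppose that all matrices with entries expressible by radicals may be applied free of charge, and that the remaining multiplications are arranged in $k\leq\frac12\log N$ stages. Then the least number of these multiplications is of order $kN^{1+1/k}$.

Factorizations of general matrices into Toeplitz, or circulant and diagonal, matrices were studied by Ye and Lim \cite{yelim} and by Huhtanen and Per\"am\"aki \cite{huhtanen}. Counting parameters gives lower bounds in that setting, but it gives nothing for a family with $N$ parameters, still less for a single matrix. We use instead the dimension argument of Shoup and Smolensky \cite{shoup}, who proved bounds of order $kN^{1+1/k}$ for linear circuits of depth $k$ that evaluate or interpolate polynomials at generic points. The specific matrices to which their method has been applied have, to our knowledge, entries designed for the purpose, such as very rapidly growing integers or square roots of distinct primes; see \cite{kumarvolk,lokam}. We show that the classical quadrature nodes are already as hard as generic ones. This requires a large Galois group. For Legendre polynomials, Cullinan and Hajir \cite{cullinan} conjectured the exact group, assuming Stieltjes' irreducibility conjecture. Theorem~\ref{thm:galois} gives a weaker conclusion that needs no conjecture and holds in every large degree.

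Approximate transforms can be cheaper than exact ones \cite{dutt,hale,ruiz}, and algebraic arguments say nothing quantitative about them. We therefore give a version of the dimension argument that tolerates errors, measured in the norm used in \cite{allenkirby}. For randomly perturbed Chebyshev nodes and small $\varepsilon\geq e^{-N}$, it shows that with high probability accuracy $\varepsilon$ requires order $\log\log(1/\varepsilon)$ factors (Theorem~\ref{thm:approxlower}). A variant of (\ref{eq:AK}) attains this order (Theorem~\ref{thm:approxupper}).

\section{Inverse formulas}
\label{sec:formulas}

\subsection{Formulas and Schemes}

Throughout, $\log$ is the natural logarithm, indices of matrices start at zero, $v(x)=\prod_{i=0}^n(x-\bfx_i)$, and we write $V$ for $V^n(\bfx)$ when the nodes are understood.

A \emph{factor} is a complex Hankel, Toeplitz, or diagonal matrix with at most $4N$ rows and at most $4N$ columns. Hankel and Toeplitz factors may be rectangular. A \emph{formula} is an expression built from factors by sums, differences, and products. Its \emph{length} $r$ is the number of occurrences of factors. Its \emph{depth} $k\leq r$ is the largest number of factors in a term after the expression is multiplied out. Its \emph{shape} consists of the expression tree together with the types and dimensions of the factors. There are at most $4^r$ binary trees with $r$ leaves, and so the number of shapes of length $r$ is at most
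\begin{equation}
\label{eq:shapes}
4^r\cdot3^r\cdot3^r\cdot(4N)^{2r}=(24N)^{2r}.
\end{equation}
Replacing $4N$ by a larger fixed multiple of $N$ would change only the constants below.

\begin{remark}
Diagonal factors cannot make up for a shortage of the others. Successive operations with diagonal matrices combine into one map $X\mapsto D_1XD_2+D_3$. By induction, a formula with $q\geq1$ Hankel and Toeplitz factors can therefore be rewritten with length at most $7q-3$.
\end{remark}

We will use two standard identities. If a Hankel or Toeplitz matrix $X$ has at most $d$ rows and columns and $\zeta$ is a primitive root of unity of order $2d$, then there are numbers $\theta_\mu$ with
\begin{equation}
\label{eq:embedding}
X_{ij}=\sum_{\mu=0}^{2d-1}\zeta^{i\mu}\,\theta_\mu\,\zeta^{\pm j\mu},
\end{equation}
where the plus sign is for the Hankel case. Conversely, for $\eta\neq0$, Bluestein's identity \cite{bluestein}
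\begin{equation}
\label{eq:bluestein}
\eta^{2ij}=\eta^{i^2}\eta^{-(i-j)^2}\eta^{j^2}
\end{equation}
writes any matrix $(q^{ij})$ with $q\neq0$ as a Toeplitz matrix between two diagonal ones.

Our lower bounds apply to a wider class of algorithms. A \emph{scheme} over a field $K\subset\C$ consists of fixed matrices $A_{ij}$ with entries in $K$, and acts on an input $\bfu^0$ by
\begin{equation}
\bfu^i=\Theta_i\sum_{j<i}A_{ij}\bfu^j\quad(1\leq i\leq k),\qquad
\Phi(\theta)\bfu^0=\sum_{j\leq k}A_{k+1,j}\bfu^j.
\end{equation}
Here $\Theta_i$ is a diagonal matrix containing $s_i\geq0$ indeterminates, which form the $i^{\text{th}}$ \emph{stage}, and $\theta$ is the list of all the indeterminates. The scheme has \emph{depth} $k$ and \emph{size} $s=s_1+\dots+s_k$. It \emph{represents} $X$ if $\Phi(\theta)=X$ for some $\theta\in\C^s$.

Unless we say otherwise, $K$ is the field of all numbers expressible by radicals over $\Q$. Thus Fourier matrices, permutations, and the changes of basis among Bernstein, monomial, and Legendre polynomials contribute nothing to the size.

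By (\ref{eq:embedding}), a factor is represented by a scheme with one stage of size at most $8N$. We obtain sums and differences by running two schemes side by side, and products by running one after the other. This gives the following:

\begin{lemma}
\label{lem:convert}
For each shape of length $r$ and depth $k$, there is one scheme of depth $k$ and size at most $8Nr$ that represents all formulas of that shape.
\end{lemma}

\subsection{Arbitrary Nodes}

The next construction is the divide-and-conquer interpolation of Borodin and Moenck \cite{borodin}. We interleave the subproblems so that each level of the recursion becomes one diagonal matrix followed by one circulant matrix.

\begin{theorem}
\label{thm:upper}
For any distinct nodes, $V^{-1}$ is a product of at most $2\log_2N+4$ Toeplitz and diagonal factors, whose shape depends only on $N$. For $1\leq k\leq\lceil\log_2N\rceil$, it is also represented by a scheme of depth $k$ and size at most $8kN^{1+1/k}$.
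\end{theorem}

\begin{proof}
Let $h=\lceil\log_2N\rceil$, $P=2^h$, $R=2^{\lceil h/k\rceil}P$, and let $\zeta$ be a primitive root of unity of order $R$. Choose powers of two $P=G_0>G_1>\dots>G_k=1$ with $G_{l-1}/G_l\leq2^{\lceil h/k\rceil}$, and put $d_l=R/G_{l-1}$, so that $d_l\geq P/G_l$.

Let $\phi_i(z)=(1-\bfx_i)z-\bfx_i$, and let $I_{l,\mu}$ be the set of indices $0\leq j\leq n$ with $j\equiv\mu\pmod{G_l}$. Define
\begin{equation*}
q_{l,\mu}=\sum_{j\in I_{l,\mu}}\frac{\bfb_j}{v'(\bfx_j)}\prod_{i\in I_{l,\mu}\setminus\{j\}}\phi_i
\qquad\text{and}\qquad
w_{l,\mu}=\prod_{i\in I_{l,\mu}\setminus I_{l-1,\mu}}\phi_i.
\end{equation*}
If $z=x/(1-x)$, then $(1-x)\phi_i(z)=x-\bfx_i$. By Lagrange's formula, the interpolant is $(1-x)^nq_{k,0}(z)$, and so the coefficient vector of $q_{k,0}$ is $\Delta V^{-1}\bfb$.

The polynomial $q_{l,\nu}$ is the sum of $w_{l,\mu}q_{l-1,\mu}$ over the classes $\mu$ modulo $G_{l-1}$ that satisfy $\mu\equiv\nu\pmod{G_l}$. Each summand has degree less than $P/G_l\leq d_l$. As $\mu$ runs through one such class in $\{0,\dots,R-1\}$, the points $\zeta^\mu$ run through a rotated copy of the $d_l^{\text{th}}$ roots of unity. Fourier inversion on each class shows that, for $0\leq j<d_l$, the coefficient of $z^j$ in $q_{l,\nu}$ is
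\begin{equation}
\label{eq:coefficient}
\frac1{d_l}\sum_{\substack{0\leq\mu<R\\ \mu\equiv\nu\ (\mathrm{mod}\ G_l)}}\zeta^{-j\mu}\,w_{l,\mu}(\zeta^\mu)\,q_{l-1,\mu}(\zeta^\mu).
\end{equation}
Define $\bfy^l\in\C^R$ by $\bfy^l_\mu=q_{l,\mu}(\zeta^\mu)$. Then $\bfy^l=C_lD_l\bfy^{l-1}$, where $D_l=\diag(w_{l,\mu}(\zeta^\mu))_{\mu=0}^{R-1}$ and $C_l$ is the circulant matrix
\begin{equation*}
(C_l)_{\nu\mu}=\begin{cases}d_l^{-1}\sum_{j=0}^{d_l-1}\zeta^{j(\nu-\mu)},&\text{if}\ G_l\mid\nu-\mu;\\0,&\text{otherwise}.\end{cases}
\end{equation*}
Moreover, $\bfy^0=D_0E\bfb$, where $D_0$ is diagonal and $E$ is the $R\times N$ Toeplitz matrix with $E_{\mu j}=1$ if $P\mid\mu-j$ and $E_{\mu j}=0$ otherwise. Let $F$ be the $N\times R$ matrix $(\zeta^{-j\mu})$. Using (\ref{eq:coefficient}) with $l=k$, we obtain
\begin{equation}
\label{eq:product}
V^{-1}=d_k^{-1}\Delta^{-1}F\,D_k\,C_{k-1}D_{k-1}\cdots C_1\,(D_1D_0)\,E.
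\end{equation}
The matrices $\Delta$, $F$, $C_l$, and $E$ have entries in $K$. Hence (\ref{eq:product}) is a scheme of depth $k$ and size $kR\leq k\cdot2(2N)^{1/k}\cdot2N\leq8kN^{1+1/k}$. If $k=h$, then $R=2P<4N$, and applying (\ref{eq:bluestein}) to $F$ turns (\ref{eq:product}) into a product of $h+1$ Toeplitz and $h+1$ diagonal factors.
\end{proof}

The entries of $\Delta^{-1}V^TV\Delta^{-1}$ depend only on the sum of their indices, and $V=V^{-T}(V^TV)$. Therefore,

\begin{corollary}
\label{cor:forward}
$V$ is a product of at most $2\log_2N+7$ factors, whose shape depends only on $N$.
\end{corollary}

\subsection{Chebyshev Nodes}

Define
\begin{equation}
\xi(u)=\frac{1-\cos(\pi u/N)}2,
\end{equation}
so that the Chebyshev nodes are $\xi(j+\frac12)$ for $0\leq j\leq n$. For such nodes the logarithm disappears. This follows from known techniques for changes of basis \cite{bostan}, which we record in the form needed later.

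\begin{lemma}
\label{lem:chebyshev}
Let $\tau\in\mathbb R$ and $N'\leq2N$. The matrix that maps the Bernstein coefficients of a polynomial $p$ of degree at most $n$ to the values $p(\xi(i+\tau))$, $0\leq i<N'$, is a product of $\cO(1)$ factors.
\end{lemma}

\begin{proof}
If $z=\exp(\sqrt{-1}\,\pi u/N)$, then $\xi(u)=-(z-1)^2/(4z)$ and $1-\xi(u)=(z+1)^2/(4z)$. This implies that
\begin{equation*}
p(\xi(u))=(4z)^{-n}(z+1)^{2n}g\left(1-\frac2{z+1}\right),\qquad g(y)=\sum_{j=0}^n(-1)^j\binom nj\bfc_jy^{2j}.
\end{equation*}
The matrix that moves entry $j$ to position $2j$ is the product $\frac1{2N}(\zeta^{-l\mu})(\zeta^{2\mu j})$, where $\zeta$ has order $2N$ and $0\leq\mu<2N$. We pass from $g$ to $(z+1)^{2n}g(1-2/(z+1))$ by shifting the variable by one, scaling it by $-2$, reversing the coefficients, and shifting by one again. The reversal is Hankel, and the shift has entries $\frac1{i!}\cdot\frac1{(j-i)!}\cdot j!$ for $j\geq i$, so it is a scaled Toeplitz matrix. It remains to evaluate on a geometric progression and scale. The result follows from (\ref{eq:bluestein}).
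\end{proof}

Together with (\ref{eq:AK}), the lemma gives a formula of bounded length for $V^{-1}$ at the Chebyshev nodes.

\section{Lower bounds for exact inversion}
\label{sec:exact}

\subsection{Conjugate Nodes}

For the rest of the paper, let $m=\lceil N/3\rceil$. We begin with the count of Shoup and Smolensky \cite{shoup}, carried out stage by stage.

\begin{lemma}
\label{lem:dimension}
Let $\Phi$ be a scheme over $\C$ with stage sizes $s_1,\dots,s_k$. The products of $m$ complex linear forms in the entries of $\Phi(\theta)$ span a space of polynomials in $\theta$ of dimension at most
\begin{equation}
\label{eq:dimension}
\prod_{i=1}^k\binom{s_i+m}m\leq\left[e\left(1+\frac{3s}{kN}\right)\right]^{km}.
\end{equation}
For the scheme of Lemma~\ref{lem:convert}, the right-hand side is at most $(25er/k)^{km}$.
\end{lemma}

\begin{proof}
Each entry of $\Phi$ has total degree at most one in the indeterminates of each stage. The products therefore have degree at most $m$ in each stage, and the left-hand side counts the monomials with this property. The inequality follows from $\binom{s_i+m}m\leq(e(1+s_i/m))^m$ and the arithmetic--geometric mean inequality. For the last statement, we use $s\leq8Nr$ and $k\leq r$.
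\end{proof}

Counting Galois conjugates is a classical way to obtain lower bounds for algebraic data \cite{heintz}. Here, conjugation permutes the nodes. A scheme for $V^{-1}$ must therefore be able to carry out many permutations merely by changing its multipliers, much like a rearrangeable network \cite{pippenger}.

We call the nodes \emph{interchangeable} if some ordered $m$-tuple of distinct nodes has at least $m!$ images under the automorphisms of $\C$ that fix $K$ pointwise and map the set of nodes to itself.

\begin{lemma}
\label{lem:conjugate}
If the nodes are interchangeable and a scheme of depth $k$ and size $s$ represents $V^{-1}$ or $V$, then
\begin{equation}
\label{eq:tradeoff}
\left[e\left(1+\frac{3s}{kN}\right)\right]^k\geq\frac N{3e}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta^*\in\C^s$ give the representation, and let $\sigma$ be one of the automorphisms in the definition. Applied entrywise, it satisfies $\sigma(V)=P_\sigma V$, where $P_\sigma$ is the permutation matrix with $(P_\sigma)_{ij}=1$ exactly when $\sigma(\bfx_i)=\bfx_j$. Since $\Phi$ has coefficients in $K$, we have that $\Phi(\sigma\theta^*)=\sigma(\Phi(\theta^*))$. Put $\Psi(\theta)=(V\Phi(\theta))^T$ if the scheme represents $V^{-1}$, and $\Psi(\theta)=\Phi(\theta)V^{-1}$ if it represents $V$. In both cases,
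\begin{equation*}
\Psi(\sigma\theta^*)=P_\sigma.
\end{equation*}
Let $(\bfx_{i_1},\dots,\bfx_{i_m})$ be the given tuple. To each of its images $(\bfx_{j_1},\dots,\bfx_{j_m})$, associate the polynomial $\prod_{l=1}^m\Psi_{i_lj_l}(\theta)$. At $\sigma\theta^*$, this polynomial equals one if $\sigma$ produces that image and zero otherwise. These polynomials are therefore linearly independent. There are at least $m!\geq(m/e)^m\geq(N/(3e))^m$ of them, and so the result follows from Lemma~\ref{lem:dimension}.
\end{proof}

\subsection{Gauss Nodes}

Fix integers $\alpha,\beta\geq0$. The Jacobi polynomial of degree $\nu$ for the weight $x^\alpha(1-x)^\beta$ on $[0,1]$ is \cite[Chapter IV]{szego}
\begin{equation}
\label{eq:jacobi}
J(x)=\sum_{j=0}^\nu(-1)^j\binom{\nu+\alpha}{\nu-j}\binom{\nu+\alpha+\beta+j}jx^j.
\end{equation}
It has simple zeros, takes the values $J(0)=\binom{\nu+\alpha}\nu$ and $J(1)=(-1)^\nu\binom{\nu+\beta}\nu$, and satisfies
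\begin{equation}
\label{eq:ode}
x(1-x)J''+\left(\alpha+1-(\alpha+\beta+2)x\right)J'+\nu(\nu+\alpha+\beta+1)J=0.
\end{equation}
By \emph{Gauss nodes} we mean the zeros of $J$, together with neither, one, or both of the endpoints, so that $N-2\leq\nu\leq N$. These include the Gauss--Legendre, Gauss--Radau, and Gauss--Lobatto nodes, as well as the univariate nodes of the Stroud rules used with Bernstein polynomials on simplices \cite{ainsworth}.

Let $G$ be the Galois group of $J$ over $\Q$, acting on the $\nu$ zeros. We do not assume that $J$ is irreducible. We first find elements of $G$ from primes of size between about $\nu$ and $2\nu$, a device that is familiar for Legendre polynomials; see \cite{cullinan} and its references. The facts about local fields that we use can be found in \cite[Chapter II]{neukirch}.

\begin{lemma}
\label{lem:cycle}
If $2\leq d\leq\nu$ and $p=2\nu+\alpha+\beta+1-d$ is prime, then $G$ contains a cycle of length $d$ that fixes the other $\nu-d$ zeros.
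\end{lemma}

\begin{proof}
Since $p>\nu+\alpha+\beta$, the first binomial coefficient in (\ref{eq:jacobi}) is prime to $p$, and so are $J(0)$ and $J(1)$. The second binomial coefficient is prime to $p$ for $j\leq\nu-d$, and is divisible by $p$ exactly once for $\nu-d<j\leq\nu$. The $p$-adic Newton polygon of $J$ thus runs from $(0,0)$ to $(\nu-d,0)$ and then to $(\nu,1)$. Hence $d$ zeros have valuation $-1/d$, and the reduction $\overline J$ modulo $p$ has degree $\nu-d$.

Suppose that $\overline J$ had a zero of multiplicity $\mu\geq2$. This zero differs from $0$ and $1$, and $\mu<p$. In the reduction of (\ref{eq:ode}), the first term would vanish there to order exactly $\mu-2$ and the other terms to higher order, which is impossible. By Hensel's lemma, $\nu-d$ zeros of $J$ therefore lie in the maximal unramified extension $U$ of $\Q_p$.

The $d$ zeros of valuation $-1/d$ are the zeros of the remaining factor of $J$ over $U$. Each of them generates an extension of $U$ of ramification index at least $d$, and so this factor is irreducible. Since $p\nmid d$, the only extension of $U$ of degree $d$ is $U(p^{1/d})$, which is cyclic. A generator of its Galois group permutes the $d$ zeros cyclically and fixes the others. Its restriction to the splitting field of $J$ over $\Q$ is the required element.
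\end{proof}

We combine these cycles by means of a theorem of Jones \cite{jones}: \emph{a primitive permutation group of finite degree $t$ that contains a nontrivial cycle with at least three fixed points contains the alternating group $A_t$.}

\begin{theorem}
\label{thm:galois}
For fixed integers $\alpha,\beta\geq0$ and all sufficiently large $\nu$, the group $G$ has an orbit of size $\nu-o(\nu)$ with an invariant partition into $t$ blocks, all of size one or all of size two, such that the group induced on the blocks contains $A_t$.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the set of integers $d$ with $\nu/2<d\leq\nu$ for which $2\nu+\alpha+\beta+1-d$ is prime. By the prime number theorem,
\begin{equation}
\label{eq:primes}
|\mathcal D|\sim\frac\nu{2\log\nu},\qquad\min\mathcal D\sim\frac\nu2,\qquad\max\mathcal D\sim\nu.
\end{equation}
For each $d\in\mathcal D$, take a cycle from Lemma~\ref{lem:cycle}. Any two of their supports meet, and so they all lie in one orbit $\Omega$, of size at least $\max\mathcal D$. Choose an invariant partition of $\Omega$ into $t\geq2$ blocks with $t$ as small as possible. Then $G$ acts primitively on the blocks, which have a common size $g\leq\nu/2$.

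Consider one of the cycles, of length $d$. A block that contains a fixed point of the cycle is mapped to itself. If it also met the support, it would contain the whole support, contrary to $g<d$. The support is therefore a union of blocks. It follows that $g$ divides $d$ and that the cycle induces a cycle of length $d/g$ on the blocks.

Since $g$ divides every element of $\mathcal D$, (\ref{eq:primes}) gives $g\leq2\log\nu$ for large $\nu$. In addition, all the primes that define $\mathcal D$ lie in one residue class modulo $g$. By the Siegel--Walfisz theorem \cite[Chapter 22]{davenport}, uniformly for $g\leq2\log\nu$, one class contains at most a fraction $(1+o(1))/\varphi(g)$ of the primes in this interval, where $\varphi$ is Euler's function. Hence $\varphi(g)=1$, and so $g\leq2$.

Finally, the cycle of length $\min\mathcal D$ fixes at least $(\max\mathcal D-\min\mathcal D)/2\geq3$ blocks, and so Jones' theorem applies.
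\end{proof}

\begin{theorem}
\label{thm:exact}
Suppose that the nodes are Gauss nodes for fixed integers $\alpha,\beta\geq0$, or are algebraically independent over $\Q$. For all sufficiently large $N$, the following hold for both $V^{-1}$ and $V$.
\begin{enumerate}
\item[(a)] Every formula for the matrix, of length $r$ and depth $k$, satisfies
\begin{equation*}
r\geq\frac17\log_2N\qquad\text{and}\qquad r\geq\frac1{600}\,kN^{1/k}.
\end{equation*}
\item[(b)] Every scheme of depth $1\leq k\leq\frac12\log N$ that represents the matrix has size at least $\frac1{140}\,kN^{1+1/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the nodes are interchangeable. Recall that every automorphism of a subfield of $\C$ extends to $\C$. If the nodes are algebraically independent, then each of their permutations defines an automorphism of $K(\bfx_0,\dots,\bfx_n)$ over $K$, and we are done.

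For Gauss nodes, let $F$ be the splitting field of $J$ over $\Q$. The Galois group of $J$ over $K$ is $\operatorname{Gal}(F/F\cap K)$, a normal subgroup of $G$ with solvable quotient. Since $A_t$ is perfect for $t\geq5$, the action of this subgroup on the blocks of Theorem~\ref{thm:galois} still contains $A_t$. We have that $t\geq(\frac12-o(1))N\geq m+2$, and $A_t$ is $(t-2)$-transitive. A tuple of $m$ zeros from distinct blocks therefore has at least $t!/(t-m)!\geq m!$ images. The endpoints, if present, are fixed.

Thus (\ref{eq:tradeoff}) holds. For a formula, Lemma~\ref{lem:convert} gives
\begin{equation*}
\frac N{3e}\leq\left(\frac{25er}k\right)^k\leq(25e)^ke^{r-k}\leq(25e)^r,
\end{equation*}
and (a) follows because $25e<2^7$ and $75e^2<600$.

For (b), let $y=e^{-1}(N/(3e))^{1/k}$. If $k\leq\frac12\log N$, then $y\geq e(3e)^{-2/\log N}\geq2$ for large $N$. By (\ref{eq:tradeoff}),
\begin{equation*}
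\frac{3s}{kN}\geq y-1\geq\frac y2\geq\frac{N^{1/k}}{6e^2},
\end{equation*}
and the result follows because $18e^2<140$.
\end{proof}

By Theorem~\ref{thm:upper}, the logarithmic bound in (a) and the bound in (b) are sharp for $V^{-1}$ up to absolute constants. The case of algebraically independent nodes is essentially that of \cite{shoup}. We include it because it covers, with probability one, the random nodes of \cite[Section 6]{allenkirby}.

\begin{remark}
The Legendre--Vandermonde matrix equals $V$ times an invertible rational matrix, and so (b) holds for it as well. A linear circuit of depth $k$ with $s$ edges and complex edge weights is represented by a scheme of depth $k$ and size $s$. Consequently, for large $N$ and $k\leq\frac12\log N$, every such circuit for the discrete Legendre transform at the Gauss--Legendre nodes has at least $kN^{1+1/k}/140$ edges.
\end{remark}

\section{Length and accuracy}
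\label{sec:accuracy}

\subsection{Notation and Preliminaries}

Let $M$ be the Bernstein mass matrix, so that $\|\bfc\|_M=(\bfc^*M\bfc)^{1/2}$ is the $L^2(0,1)$ norm of the polynomial with Bernstein coefficients $\bfc$. Following \cite[Section 4]{allenkirby}, let $\|X\|_{2\to M}$ be the maximum of $\|X\bfb\|_M/\|\bfb\|_2$. We call $X$ an \emph{$\varepsilon$-inverse} of $V$ if
\begin{equation}
\|X-V^{-1}\|_{2\to M}<\varepsilon\,\|V^{-1}\|_{2\to M}.
\end{equation}
For $\bft\in\mathbb R^N$, let $V_\bft$ be the Bernstein--Vandermonde matrix for the nodes
\begin{equation}
\bfx_j=\xi\left(j+\tfrac12+\bft_j\right).
\end{equation}
We speak of \emph{perturbed Chebyshev nodes} when $\bft\in[-\frac1{16},\frac1{16}]^N$. Below, $c$, $C$, and the implied constants are positive and absolute.

We need a perturbation estimate in the manner of Duffin and Eachus \cite{duffin}. Let $g$ be an even or odd trigonometric polynomial in $\pi u/N$ of degree less than $N$. The midpoint rule is exact for $|g|^2$, and so
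\begin{equation*}
\|g\|_*^2:=\sum_{j=0}^n\left|g(j+\tfrac12)\right|^2=\int_0^N|g(u)|^2du.
\end{equation*}
Parseval's identity gives $\|g'\|_*\leq\pi\|g\|_*$. If all $|\bft_j|\leq\gamma$, then Taylor expansion and the triangle inequality give
\begin{equation}
\label{eq:taylor}
\left(\sum_{j=0}^n\left|g(j+\tfrac12+\bft_j)-g(j+\tfrac12)\right|^2\right)^{1/2}\leq\left(e^{\pi\gamma}-1\right)\|g\|_*.
\end{equation}
Taking $g=p\circ\xi$ for polynomials $p$ of degree at most $n$, we obtain
\begin{equation}
\label{eq:perturb}
\|V_\bft V_0^{-1}-I\|_2\leq\begin{cases}0.22,&\text{if}\ \gamma=1/16;\\0.5,&\text{if}\ \gamma=1/8.\end{cases}
\end{equation}
Since $0\leq\xi'\leq\pi/(2N)$ on $[0,N]$, we also have that $\|p\|_{L^2}^2\leq\frac\pi{2N}\|p\circ\xi\|_*^2$. For perturbed Chebyshev nodes, it follows that
\begin{equation}
\label{eq:inversenorm}
\|V_\bft^{-1}\|_{2\to M}\leq\frac1{0.78}\sqrt{\frac\pi{2N}}\leq\frac2{\sqrt N}.
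\end{equation}

\subsection{Lower Bound}

We will recover the position of a node from one column of an $\varepsilon$-inverse by sampling at the fixed points $\bfy_i=\xi(i+\frac58)$, $0\leq i\leq n$. We work in the interval $[N/4,3N/4]$, on which
\begin{equation}
\label{eq:slope}
1\leq N\xi'(u)\leq2.
\end{equation}

\begin{lemma}
\label{lem:column}
Let $X$ be an $\varepsilon$-inverse of $V$ for perturbed Chebyshev nodes, and let $i,j,L$ be integers with $j\leq i<j+L$ and $[j,j+L]\subset[N/4,3N/4]$. Then
\begin{equation}
\frac{v'(\bfx_j)}N\cdot\frac{\left(V^n(\bfy)X\right)_{ij}}{v(\bfy_i)}=\frac1{N(\bfy_i-\bfx_j)}+\cO(L^2\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
Let $A=V^n(\bfy)V^{-1}$. Its entries are values of the Lagrange polynomials:
\begin{equation}
\label{eq:lagrange}
A_{ij}=\frac{v(\bfy_i)}{(\bfy_i-\bfx_j)v'(\bfx_j)}.
\end{equation}
By (\ref{eq:perturb}), $\|A-I\|_2\leq(0.5+0.22)/0.78=12/13$. Hence the diagonal entries of $A$ are at least $1/13$, and all entries have modulus at most $2$. By (\ref{eq:lagrange}),
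\begin{equation*}
\frac{A_{ij}A_{ji}}{A_{ii}A_{jj}}=\frac{(\bfy_i-\bfx_i)(\bfy_j-\bfx_j)}{(\bfy_i-\bfx_j)(\bfy_j-\bfx_i)}.
\end{equation*}
By (\ref{eq:slope}), each of the four differences has modulus between $1/(16N)$ and $2L/N$, and so $|A_{ij}|\geq cL^{-2}$.

The orthonormal Legendre polynomials on $[0,1]$ are uniformly bounded on $[0.1,0.9]$ \cite[Theorem 7.3.3]{szego}, and this interval contains $\bfy_i$. By the Cauchy--Schwarz inequality, $|p(\bfy_i)|\leq C\sqrt N\|p\|_{L^2}$ whenever $p$ has degree at most $n$. Applying this to column $j$ of $X-V^{-1}$ and using (\ref{eq:inversenorm}), we find that
\begin{equation*}
\left(V^n(\bfy)X\right)_{ij}=A_{ij}+\cO(\varepsilon)=A_{ij}\left(1+\cO(L^2\varepsilon)\right).
\end{equation*}
The result follows from (\ref{eq:lagrange}) and $N|\bfy_i-\bfx_j|\geq1/16$.
\end{proof}

In Lemma~\ref{lem:conjugate}, evaluating our polynomials produced an identity matrix. Now the errors accumulate over $m$ columns, and the corresponding matrix need not be close to the identity. We can still bound its rank by the inequality
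\begin{equation}
\label{eq:trace}
|\tr Z|^2\leq\rank(Z)\,\|Z\|_F^2,
\end{equation}
which is used for a similar purpose in \cite{alon}.

\begin{theorem}
\label{thm:approxlower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $e^{-N}\leq\varepsilon\leq\varepsilon_0$, and let $\bft$ be uniformly distributed in $[-\frac1{16},\frac1{16}]^N$. With probability at least $1-e^{-N}$, every formula of length $r$ and depth $k$ whose value is an $\varepsilon$-inverse of $V_\bft$ satisfies
\begin{equation}
r\geq ck\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{1/k}\qquad\text{and}\qquad r\geq c\log\log(1/\varepsilon).
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=\log(1/\varepsilon)$ and $L=\lfloor\lambda/(5\log\lambda)\rfloor$. By taking $\varepsilon_0$ small, we may assume that $\lambda$, $L$, and $N\geq\lambda$ are large. Since $L\leq N/(5\log N)$, there is a set $\mathcal J$ of $m$ indices $j$ with $[j,j+L]\subset[N/4,3N/4]$. For $j\in\mathcal J$, write
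\begin{equation*}
\bft_j=-\frac1{16}+\frac{\bfa_j+\omega_j}{8L},\qquad\bfa_j\in\{0,\dots,L-1\},\quad0\leq\omega_j<1.
\end{equation*}
We condition on the $\omega_j$ and on the $\bft_j$ with $j\notin\mathcal J$. Then $\bfa$ is uniform among $L^m$ possibilities, and node $j\in\mathcal J$ has $L$ possible positions $x_{j,0},\dots,x_{j,L-1}$.

Define the Cauchy matrices
\begin{equation*}
Q_j=\left(\frac1{N(\bfy_{j+i}-x_{j,a})}\right)_{i,a=0}^{L-1}.
\end{equation*}
By (\ref{eq:slope}), any two of the $2L$ numbers $N\bfy_{j+i}$ and $Nx_{j,a}$ differ by at least $1/(8L)$ and at most $2L$. By Cauchy's determinant formula, each entry of $Q_j^{-1}$ is, up to sign, a product of fewer than $4L$ such differences and reciprocals of differences. Since $8L\leq\lambda$, we have that
\begin{equation}
\label{eq:cauchy}
\|Q_j^{-1}\|_2\leq L(8L)^{4L}\leq Le^{4\lambda/5}.
\end{equation}

Fix a shape of length $r$ and depth $k$ with $N\times N$ values, and let $\Phi$ be its scheme from Lemma~\ref{lem:convert}. Let $\mathcal A$ be the set of $\bfa$ for which $\Phi$ represents an $\varepsilon$-inverse. With new indeterminates $\eta_0,\dots,\eta_n$, define
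\begin{equation*}
\bfz^j(\theta,\eta)=Q_j^{-1}\Big(\eta_{j+i}\big(V^n(\bfy)\Phi(\theta)\big)_{j+i,j}\Big)_{i=0}^{L-1}
\qquad\text{and}\qquad
F_\bfa=\prod_{j\in\mathcal J}\bfz^j_{\bfa_j}.
\end{equation*}
Each $F_\bfa$ is a product of $m$ linear forms in the entries of $\diag(\eta)V^n(\bfy)\Phi(\theta)$, which is a scheme over $\C$ with one extra stage of size $N$. Since $\binom{N+m}m\leq(4e)^m$, Lemma~\ref{lem:dimension} shows that the $F_\bfa$ span a space of dimension at most $(4e)^m(25er/k)^{km}$.

For $\bfa\in\mathcal A$, choose a point $\pi_\bfa=(\theta,\eta)$ at which $\Phi(\theta)$ is an $\varepsilon$-inverse and $\eta_i=1/v(\bfy_i)$, both for the nodes determined by $\bfa$. By Lemma~\ref{lem:column} and (\ref{eq:cauchy}), the vector $N^{-1}v'(\bfx_j)\bfz^j(\pi_\bfa)$ differs from the coordinate vector with index $\bfa_j$ by at most $CL^4e^{-\lambda/5}\leq\frac13$ in the Euclidean norm. In particular,
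\begin{equation*}
0<\|\bfz^j(\pi_\bfa)\|_2^2\leq2\left|\bfz^j_{\bfa_j}(\pi_\bfa)\right|^2.
\end{equation*}
Define the matrix $Z$, indexed by $\mathcal A$, by $Z_{\bfa\bfa'}=F_{\bfa'}(\pi_\bfa)/F_\bfa(\pi_\bfa)$. Its diagonal entries equal one, and
\begin{equation*}
\sum_{\bfa'\in\mathcal A}|Z_{\bfa\bfa'}|^2\leq\prod_{j\in\mathcal J}\frac{\|\bfz^j(\pi_\bfa)\|_2^2}{|\bfz^j_{\bfa_j}(\pi_\bfa)|^2}\leq2^m.
\end{equation*}
By (\ref{eq:trace}), $|\mathcal A|\leq2^m\rank Z$, and the rank is at most the dimension of the span of the $F_\bfa$. The set of $\bft$ for which $\Phi$ represents an $\varepsilon$-inverse is open in the cube. Removing the conditioning, we conclude that its probability is at most
\begin{equation}
\label{eq:probability}
\left[\frac{8e}L\left(\frac{25er}k\right)^k\right]^m.
\end{equation}

Call a shape short if $(25er/k)^k\leq L/(8e^7)$. For a short shape, (\ref{eq:probability}) is at most $e^{-6m}\leq e^{-2N}$. Since $k\leq r$, we also have that $r\leq(25e)^kr/k\leq(25er/k)^k\leq L$. By (\ref{eq:shapes}), the number of short shapes is at most $2(24N)^{2L}\leq e^N$. Therefore, with probability at least $1-e^{-N}$, no formula of short shape is an $\varepsilon$-inverse. Every other shape satisfies $r\geq kL^{1/k}/(200e^8)$. This gives the first inequality, and the second follows from $kL^{1/k}\geq e\log L$.
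\end{proof}

\subsection{Upper Bound}

To attain the order $\log\log(1/\varepsilon)$, we use oversampling and local interpolation, as in nonuniform FFTs \cite{dutt}, and apply Theorem~\ref{thm:upper} to all the local problems at once.

\begin{lemma}
\label{lem:blocks}
Let $L\leq N/3$ and $b=\lceil N/L\rceil$. Suppose that the $L\times L$ matrices $A_0,\dots,A_{b-1}$ are products of $r$ factors of dimensions at most $4L$, all with the same shape. Then $\diag(A_0,\dots,A_{b-1})$ has a formula of length $\cO(r)$.
\end{lemma}

\begin{proof}
By (\ref{eq:embedding}) and (\ref{eq:bluestein}), we can write
\begin{equation*}
A_g=D_{g,0}T_1D_{g,1}\cdots T_qD_{g,q},
\end{equation*}
where $q=\cO(r)$, all dimensions are at most $8L$, the $D_{g,i}$ are diagonal, and the Toeplitz matrices $T_i$ do not depend on $g$. Extend $T_i$ by zero diagonals to a Toeplitz matrix $\widehat T_i$ of order $bL+8L\leq4N$. Its entries vanish at distance $8L$ or more from the main diagonal.

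For $0\leq\mu<16$, let $\widehat D_{\mu,i}$ be the diagonal matrix of the same order that contains $D_{g,i}$ starting at position $gL$ for each $g\equiv\mu\pmod{16}$, and zeros elsewhere. These pieces are more than $8L$ apart, and so the $\widehat T_i$ do not couple them. Hence
\begin{equation*}
\sum_{\mu=0}^{15}\widehat D_{\mu,0}\widehat T_1\widehat D_{\mu,1}\cdots\widehat T_q\widehat D_{\mu,q}
\end{equation*}
has the required matrix in its upper left corner. Two rectangular identity matrices, which are Toeplitz, extract it.
\end{proof}

\begin{theorem}
\label{thm:approxupper}
For all perturbed Chebyshev nodes and $0<\varepsilon\leq1/32$, there is a formula of length at most $C\log\log(1/\varepsilon)$ whose value is an $\varepsilon$-inverse of $V$.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2(1/\varepsilon)\rceil\geq5$. If $L>N/3$, then Theorem~\ref{thm:upper} suffices, and so we assume that $L\leq N/3$. Let $b=\lceil N/L\rceil$, and put $u_j=j+\frac12+\bft_j$ for $0\leq j<bL$, with $\bft_j=0$ for $j>n$.

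Let $p$ have real Bernstein coefficients $\bfc$, and let $f=p\circ\xi$. On each window $W_g=[gL,(g+1)L]$, $0\leq g<b$, interpolate $f$ by an algebraic polynomial of degree less than $10L$ at the points $i+\rho/10$, where $gL\leq i<(g+1)L$ and $0\leq\rho\leq9$ are integers. Let $\widehat V\bfc$ contain the values of these interpolants at $u_0,\dots,u_n$. The interpolation error on $W_g$ is at most
\begin{equation*}
\frac{L^{10L}}{(10L)!}\max_{W_g}|f^{(10L)}|\leq\left(\frac e{10}\right)^{10L}\max_{W_g}|f^{(10L)}|.
\end{equation*}
The windows lie in $[0,2N]$, and $f^{(10L)}$ is even with period $2N$. By (\ref{eq:taylor}) with $\gamma=\frac12$,
\begin{equation*}
\sum_g\max_{W_g}|f^{(10L)}|^2\leq2\sum_{j=0}^n\max_{[j,j+1]}|f^{(10L)}|^2\leq2e^\pi\pi^{20L}\|f\|_*^2.
\end{equation*}
Each window contains at most $L$ of the points $u_0,\dots,u_n$. Since $(\pi e/10)^{10}<\frac14$ and $\|f\|_*\leq\|V\bfc\|_2/0.78$, we have that
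\begin{equation}
\|\widehat VV^{-1}-I\|_2\leq9\sqrt L\,4^{-L}<2^{-L}\leq\varepsilon.
\end{equation}
It follows that
\begin{equation}
X=(V^TV)^{-1}\widehat V^T=V^{-1}\left(\widehat VV^{-1}\right)^T
\end{equation}
is an $\varepsilon$-inverse of $V$.

It remains to find a formula for $X$. Allen and Kirby \cite[Theorem 2.1 and Corollary 2.6]{allenkirby} showed that, for $w$ of degree $n+1$ that is nonzero at the nodes, the Bernstein--B\'ezout matrix satisfies
\begin{equation*}
V\Bez(v,w)V^T=\diag\left(v'(\bfx_j)w(\bfx_j)\right)_{j=0}^n
\end{equation*}
and has the form $\Delta^{-1}[H_1T_1-H_2T_2]\Delta^{-1}$, with $H_1,H_2$ Hankel and $T_1,T_2$ Toeplitz. If we choose $w$ with $w(\bfx_j)=1/v'(\bfx_j)$, then $(V^TV)^{-1}=\Bez(v,w)$ has a formula of length six.

The matrix $\widehat V$ consists of the first $N$ rows of $\sum_{\rho=0}^9S_\rho Y_\rho$, where $Y_\rho$ maps $\bfc$ to the values $f(i+\rho/10)$, $0\leq i<bL$, and $S_\rho$ is block diagonal with one $L\times L$ block for each window. By Lemma~\ref{lem:chebyshev}, $Y_\rho$ has a formula of bounded length.

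Fix $\rho$ and a window, and let $\chi$ be the monic polynomial whose zeros are the $9L$ interpolation points belonging to the other values of $\rho$. The Lagrange polynomial of the point $i+\rho/10$ is $\chi(u)/\chi(i+\rho/10)$ times its Lagrange polynomial among the $L$ points with this $\rho$. The block of $S_\rho$ therefore has the form
\begin{equation*}
D\,V^{L-1}(\bfu)\left(V^{L-1}(\bfu')\right)^{-1}D',
\end{equation*}
where $D,D'$ are diagonal and $\bfu,\bfu'$ contain the points $u_j$ and $i+\rho/10$ of the window, mapped affinely to $[0,1]$. By Theorem~\ref{thm:upper}, Corollary~\ref{cor:forward}, and Lemma~\ref{lem:blocks}, $S_\rho$ has a formula of length $\cO(\log L)$. Transposition preserves length, and so the same is true of $X$.
\end{proof}

\section{Conclusion}

We have shown that the Vandermonde factor in (\ref{eq:AK}) can always be replaced by $\cO(\log N)$ Hankel, Toeplitz, and diagonal matrices of dimensions at most $4N$, and that this order is necessary for Gauss nodes, although a bounded number suffice for Chebyshev nodes. For randomly perturbed Chebyshev nodes and small $\varepsilon\geq e^{-N}$, the corresponding order for an $\varepsilon$-inverse is $\log\log(1/\varepsilon)$ with high probability. These results are asymptotic and concern exact arithmetic; we make no claim about the behavior of the constructions under rounding.

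The equispaced nodes of \cite[Corollary 2.9]{allenkirby} are rational, and so conjugation gives no information about them. Theorem~\ref{thm:upper} applies to these nodes, but we do not know whether they admit a formula of bounded length.

\end{document}
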